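\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\hn}{\mathfrak{h}^n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill$\Box$\vskip 0.2cm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Order of Dynamic Decoupling for a Class of Linear Systems on Generalized Heisenberg Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many derivatives of the inputs are needed to turn a linear system on $\Hn$ into a completely decoupled one by a global dynamic equivalence. The systems considered have $n$ commuting inputs, an invertible derivation and a nondegenerate bracket matrix, of signature $(p,q)$.

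Suppose that the eigenvalues of the derivation modulo the center are real and simple. If the bracket matrix is definite, a coupled system cannot be decoupled. If it is indefinite, $2n$ derivatives always suffice, and for almost every system the least number is $n/\min(p,q)$ up to absolute constant factors.

A coupled system of the first kind can be decoupled after adding one cell of the opposite sign that oscillates at a large frequency $\Omega$. The least number of derivatives is then asymptotic to $\tau\Omega$. The constant $\tau$ is the value of a time-optimal problem, and is an elliptic integral when $n=2$.
\end{abstract}

\section{Introduction}

We consider on the Heisenberg group $\Hn$ the linear systems
$$
(\Sigma)\qquad \dot g=\X(g)+\sum_{j=1}^n u_jB_j(g),
$$
where $\X$ is the linear vector field associated to a derivation $D$ and the right-invariant fields $B_j$ commute. If $Z$ spans the center, the relations $[B_i,DB_j]=C_{ij}Z$ define a symmetric matrix $C$, the \emph{bracket matrix}. We assume that it is invertible.

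After settling the controllability problem on $\Hh^1$ in \cite{DJ14}, Dath and Jouan introduced in \cite{DJ15} the \emph{completely decoupled} systems. These are made of $n$ planar cells, each with its own input, that interact only through the center. Their matrix $C$ is diagonal, and when no cell is controllable by itself, the system is controllable exactly when both signs occur on the diagonal.

Such systems are exceptional. It is therefore natural to ask whether a coupled system can be \emph{made} decoupled by a feedback that involves derivatives of the inputs, and how many derivatives this takes. We call the least number the decoupling order $r(\Sigma)$.

Assume that $D$ is invertible, that its eigenvalues modulo the center are real and simple, and that no linear change of the inputs decouples $(\Sigma)$. Let $(p,q)$ be the signature of $C$ and $\nu=\min(p,q)$. We prove the following.
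\begin{itemize}
\item If $\nu=0$, then $r(\Sigma)=\infty$. If $\nu\geq1$, then $r(\Sigma)\leq 2n$, and for almost every system $r(\Sigma)$ lies between $(n-1)/(4\nu)$ and $4\lceil n/\nu\rceil-2$ (Theorem \ref{Real}).
\item Let $C$ be positive definite, and let $(\Sigma_\Omega)$ be obtained by adding a negative cell that oscillates at frequency $\Omega$. Then $r(\Sigma_\Omega)/\Omega$ has a finite positive limit as $\Omega\to\infty$, which we identify (Theorem \ref{Main}) and compute for $n=2$ (Corollary \ref{Elliptic}).
\end{itemize}
The added cell is already decoupled from the others. It nevertheless makes their decoupling possible, at a cost proportional to its frequency.

Recent work on linear systems on the Heisenberg group deals with control sets and observability, see for instance \cite{DDR,CSA}. Dynamic equivalence comes from the theory of flatness \cite{FLMR}. Pomet \cite{Pomet} gave a necessary condition for it, which control-affine systems always satisfy. Clelland, Hu and Stackpole \cite{CHS} ask which orders (heights, in their terminology) an equivalence between two given systems can have, and prove relations between the order of an equivalence and that of its inverse. These relations do not give the least order.

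We reduce the problem to diagonalizing a Hermitian polynomial matrix by a congruence of least degree. Congruence of such matrices was classified over algebraically closed fields by Djokovi\'c and Szechtman \cite{DS}, and quadratic matrix polynomials are diagonalized under the coarser relation of isospectrality in \cite{LZ}. Here the coefficients are real and the issue is the degree. Two ideas are borrowed from elsewhere. The first is to factor a unitary Laurent polynomial into elementary factors and read them as small time steps, as in filter design and quantum signal processing \cite{Vaid,Haah}. The second is the Vandermonde argument of ensemble control \cite{LK}.

Section \ref{Basic} contains the definitions and the classical tools. The reduction to polynomial matrices is carried out in Section \ref{Reduction}. Real eigenvalues are treated in Section \ref{RealSec}, and the oscillating cell in Section \ref{OscSec}.

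\section{Basic definitions and known results}\label{Basic}

\subsection{Lagrangian systems}

A linear system on $\Hn$ with $n$ commuting inputs and invertible bracket matrix will be called \emph{Lagrangian}. It satisfies the rank condition, since the $B_j$'s and the $DB_j$'s span $\hn/\R Z$.

We use the symplectic bases $(X_1,Y_1,\dots,X_n,Y_n,Z)$ of \cite{DJ15}, with $X_j=B_j$. Let $d$ be defined by $DZ=dZ$, and let $A$ be the map induced by $D$ on $\hn/\R Z$. The matrix $H=A-\frac d2I$ is Hamiltonian. With the $X_j$'s listed first, it reads
$$
H=\begin{pmatrix}-F^\top&S\\ C&F\end{pmatrix},\qquad S=S^\top .
$$
Let $\partial$ be the time derivative and $\nabla=\partial-\frac d2$. In exponential coordinates $(x,y,z)$ the field $\X$ is linear with matrix $D$, and $X_j=\partial_{x_j}-\frac12y_j\partial_z$. Hence $(\Sigma)$ is
$$
\nabla x=-F^\top x+Sy+u,\qquad \nabla y=Cx+Fy,\qquad \dot z=dz+\alpha^\top x+\beta^\top y-\tfrac12y^\top u .
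$$

For a real rational matrix $M$ we write $M^*(s)=M(-s)^\top$. Set
$$
P(s)=(s-F)^*C^{-1}(s-F)+S .
$$
Then $P^*=P$, the leading term of $P$ is $-s^2C^{-1}$, and $\det P$ is proportional to the characteristic polynomial of $H$. We eliminate $x$ and put $w=z-\alpha^\top C^{-1}y$. The smooth trajectories of $(\Sigma)$ then correspond to the smooth solutions of
\begin{equation}\label{model}
\dot w=dw+f^\top y+\tfrac12\,y^\top P(\nabla)y,\qquad u=-P(\nabla)y,
\end{equation}
for some $f\in\R^n$, the function $y$ being arbitrary.

The system is completely decoupled in the sense of \cite{DJ15} if $C$, $F$ and $S$ are diagonal for some choice of the $Y_j$'s. Its matrix $P$ is then of the form
\begin{equation}\label{cells}
\diag\Big(\frac{\mu_1-s^2}{c_1},\dots,\frac{\mu_n-s^2}{c_n}\Big),\qquad \mu_j\in\R,\quad c_j\neq0 .
\end{equation}
The $j^{th}$ cell has eigenvalues $\frac d2\pm\sqrt{\mu_j}$, and its \emph{sign} is that of $c_j$. Conversely, any matrix (\ref{cells}), with any $d$ and $f$, comes from a completely decoupled system: take $F=0$, $S=\diag(\mu_j/c_j)$, $\alpha=0$ and $\beta=f$.

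\subsection{Dynamic equivalence}

\begin{definition}
A dynamic equivalence of order at most $r$ from $(\Sigma)$ to $(\Sigma')$ is a smooth, everywhere defined map
$$
(g',u')=\Phi(g,u,\dot u,\dots,u^{(r)})
$$
that sends the smooth trajectories of $(\Sigma)$ bijectively onto those of $(\Sigma')$, the inverse correspondence being of the same form, of any order.

The {\bf decoupling order} $r(\Sigma)$ is the least order of a dynamic equivalence from $(\Sigma)$ to a completely decoupled system. It is $\infty$ if there is none.
\end{definition}

\subsection{Rational matrices}\label{Rational}

A real polynomial matrix is \emph{unimodular} if its determinant is a nonzero constant. Its degree is the largest degree of its entries. The following facts can be found in \cite{Kailath}.
\begin{enumerate}
\item[(R1)] An invertible real rational matrix can be written $W=L_1\diag(s^{k_i})L_2$, where $L_1$ and $L_2$ are real, rational, and regular and invertible at infinity. The number $\mu(W)=\sum\max(k_i,0)$ is the largest degree of a minor of $W$, the empty minor included.
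\item[(R2)] If $W$ is polynomial and $W(0)=I$, then $W=I+sL(I-sK)^{-1}L'$, with $L,L'$ constant and $K$ a nilpotent Jordan matrix of size $\mu(W)$.
\item[(R3)] A submodule of $\R[s]^k$ that contains $k$ independent elements of degree at most $h$ has a basis of elements of degree at most $h$.
\end{enumerate}

Let $J$ be diagonal, with $p$ entries $1$ and $q$ entries $-1$. We say that $W$ is \emph{$J$-unitary} if $W^*JW=J$.

\begin{lemma}\label{Minors}
If $W$ is $J$-unitary and $W(s)=O(|s|^N)$ at infinity, with $N\geq0$, then $\mu(W)\leq N\min(p,q)$.
\end{lemma}

\demo For imaginary $s$, the matrix $G=\overline{W(s)}^\top W(s)$ satisfies $JGJ=G^{-1}$. The sum of its eigenspaces for the eigenvalues greater than $1$ is therefore totally isotropic for $J$. Thus at most $\min(p,q)$ singular values of $W(s)$ exceed $1$, and every minor is $O(|s|^{N\min(p,q)})$ along the imaginary axis. \fin

\section{Reduction to polynomial matrices}\label{Reduction}

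Let $N(P)$ be the least degree of a unimodular matrix $T$ such that $TPT^*$ is of the form (\ref{cells}), with $N(P)=\infty$ if there is none.

\begin{proposition}\label{Order}
Every Lagrangian system satisfies $r(\Sigma)\leq N(P)$. Equality holds if $D$ is invertible.
\end{proposition}

\demo We have
\begin{equation}\label{parts}
(\partial-d)(ab)=(\nabla a)\,b+a\,\nabla b .
\end{equation}
So $\nabla$ can be integrated by parts modulo the range of $\partial-d$, as in the calculus of quadratic differential forms \cite{WT}. Moreover $M(\nabla)-M(\frac d2)$ is divisible by $\partial-d$ for every polynomial matrix $M$.

\emph{Upper bound.} Let $P'=TPT^*$ be of the form (\ref{cells}), with $T$ unimodular of degree $N$. The matrix $U=(T^*)^{-1}=P'^{-1}TP$ has degree $N$, and $U^*P'U=P$. Put $y'=U(\nabla)y$, and define $f'$ by $f'^\top U(\frac d2)=f^\top$. By the two remarks above,
$$
f'^\top y'+\tfrac12y'^\top P'(\nabla)y'-f^\top y-\tfrac12y^\top P(\nabla)y=(\partial-d)Q,
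$$
where $Q$ is a polynomial in $y$ and its derivatives. The left-hand side has order at most $N+2$ in $y$, hence $Q$ has order at most $N+1$.

With $w'=w+Q$ we obtain an invertible transformation of (\ref{model}) into the same equation for $(P',f')$. Since $y,\dots,y^{(N+2)}$ are functions of $g,u,\dots,u^{(N)}$, its order is at most $N$.

\emph{Choice of an equilibrium.} Let $(w_0,y_0)$ be an equilibrium of (\ref{model}). Subtract $y_0$ from $y$, and a suitable affine function of $(y,\dot y)$ from $w$. This moves the equilibrium to the origin and leaves (\ref{model}) unchanged, except that $u$ is translated and $f$ becomes $f+P(-\frac d2)y_0$.

If $D$ is invertible, then $d\neq0$ and $P(-\frac d2)$ is invertible. Every $y_0$ then occurs in an equilibrium, and we may assume that $f=0$.

\emph{Lower bound.} Consider an equivalence of order $r$ to a completely decoupled system, with data $(d',f',P')$. It sends the origin to an equilibrium, which we take as the origin of the second system. The variables $w,y,\dot y,\dots$ take arbitrary values along trajectories. Hence the identities that express the equivalence can be expanded at the origin in these variables.

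The linear parts
$$
w'=cw+a(\nabla)y,\qquad y'=U(\nabla)y+bw
$$
form an equivalence of the linearized systems. The first of these has a nonzero linear function, namely $w$, that obeys an autonomous equation. So does the second, which is therefore not controllable. This means that $f'=0$.

The identity $(\partial-d')w'=0$ now gives $a=0$, whence $c\neq0$ and $d'=d$. Restricting the linear equivalence and its inverse to $w=w'=0$, we see that $U$ is square and unimodular.

Next we collect, in the equation of $w'$, the terms of degree two that do not contain $w$. If $Q$ is the corresponding part of the expansion of $w'$, they read
$$
\tfrac c2\,y^\top P(\nabla)y+(\partial-d)Q=\tfrac12\,(U(\nabla)y)^\top P'(\nabla)U(\nabla)y .
$$
Substitute $y=e^{td/2}\eta$, with $\eta$ compactly supported, multiply by $e^{-td}$ and integrate. We get
$$
\int\eta^\top(cP-U^*P'U)(\partial)\,\eta=0\qquad\mbox{for all }\eta .
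$$
The operator is formally self-adjoint, so $U^*P'U=cP$.

Thus $T=(U^*)^{-1}$ satisfies $TPT^*=P'/c$, which is of the form (\ref{cells}). On $w=0$, the linear part of $u'$ is $-P'(\nabla)U(\nabla)y=cT(\nabla)u$. Consequently $\deg T\leq r$. \fin

\noindent\textbf{Remark.} The equivalences constructed above are polynomial. The lower bound applies to all smooth ones, even to those defined only near the chosen equilibrium.

\begin{corollary}\label{Definite}
If $C$ is definite and $TPT^*$ is of the form (\ref{cells}), then the polynomial matrix $T$ is constant. In particular $r(\Sigma)$ is $0$ or $\infty$ when $C$ is definite and $D$ is invertible.
\end{corollary}

\demo On the imaginary axis $P(i\xi)\sim\xi^2C^{-1}$, and $T^*$ is the conjugate transpose of $T$. Since $TPT^*=O(\xi^2)$, the matrix $T$ is bounded there. \fin

\noindent\textbf{An example in $\Hh^2$.} With $U=\begin{pmatrix}1&s+1\\1&s-1\end{pmatrix}$ we have
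$$
P:=\begin{pmatrix}1&3+s-2s^2\\3-s-2s^2&1-s^2\end{pmatrix}
=U^*\begin{pmatrix}2-s^2&0\\0&s^2-1\end{pmatrix}U .
$$
No constant congruence removes the term of degree one from $P$. Hence $N(P)=1$.

\section{Systems with real eigenvalues}\label{RealSec}

From now on $n\geq2$, and $(\Sigma)$ is a Lagrangian system such that $A$ has $2n$ distinct real eigenvalues.

\subsection{Normal form and interpolation}\label{Normal}

The eigenvalues of $H$ are $\pm\lambda_1,\dots,\pm\lambda_n$, where the $\lambda_j^2$ are positive and distinct. Its eigenvectors can be scaled to form a symplectic basis. Every Lagrangian subspace is transverse to one of the $2^n$ coordinate Lagrangian subspaces of such a basis (\cite{Arnold}, \S41). So, for a suitable choice of the signs of the $\lambda_j$'s, the eigenvectors for $-\lambda_1,\dots,-\lambda_n$ span a complement of the span of the $B_j$'s in $\hn/\R Z$.

We take these eigenvectors as the $Y_j$'s, and change the inputs linearly so that $[B_i,Y_j]=\delta_{ij}Z$. Then $S=0$ and $F=-\Lambda$, where $\Lambda=\diag(\lambda_j)$, and
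\begin{equation}\label{normal}
P^{-1}=(\Lambda+s)^{-1}\,C\,(\Lambda-s)^{-1}.
\end{equation}
We call this the \emph{normal form}. Any invertible symmetric matrix $C$ can occur in it.

If $C$ is definite, every choice of signs is allowed, because $[Y,DY]$ vanishes on the span of the chosen eigenvectors. In that case we take all $\lambda_j>0$.

Write $C=\Gamma^\top J\Gamma$, with $J$ as in Section \ref{Rational}, and let $v_1,\dots,v_n$ be the columns of $\Gamma$. In this section orthogonality refers to $J$, and $(e_j)$ is the canonical basis.

\begin{lemma}\label{Interp}
$N(P)$ is the least degree of a $J$-unitary polynomial matrix $W$ such that the vectors $W(\lambda_j)v_j$ form an orthogonal basis.
\end{lemma}

\demo We have $P^{-1}=\Theta^*J\Theta$, where $\Theta=\Gamma(\Lambda-s)^{-1}$.

Let $T$ be unimodular, with $P'=TPT^*$ of the form (\ref{cells}). Comparing determinants and permuting the rows of $T$, we may assume that $\mu_j=\lambda_j^2$. Then $P'$ is of the form (\ref{normal}) with a diagonal matrix $C'$. Evaluating at $s=0$ shows that $C'$ and $C$ have the same signature. Hence $P'^{-1}=\Theta'^*J\Theta'$, where $\Theta'=\Gamma'(\Lambda-s)^{-1}$ and the columns $v'_j$ of $\Gamma'$ form an orthogonal basis.

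The matrix $W=\Theta'T\Theta^{-1}$ is $J$-unitary. The finite poles of $W$ and of $W^{-1}$ are among the $\lambda_j$'s. But $W=J(W^{-1})^*J$, so those of $W$ are also among the $-\lambda_j$'s. Thus $W$ is polynomial. Finally
\begin{equation}\label{entries}
T_{ij}=\frac{\lambda_i-s}{\lambda_j-s}\,\big(\Gamma'^{-1}W(s)v_j\big)_i .
\end{equation}
This shows that $\deg W=\deg T$ and that $W(\lambda_j)v_j$ is a multiple of $v'_j$, which is nonzero because $\det W=\pm1$.

Conversely, given $W$, put $v'_j=W(\lambda_j)v_j$ and define $T$ by (\ref{entries}). It is polynomial, has the degree of $W$ and a constant nonzero determinant, and $TPT^*$ is of the form (\ref{cells}). \fin

We solve this interpolation problem with polynomial versions of the Eichler transformations. Let $E\subset\R^n$ be totally isotropic of dimension $k$, and let $\bar v$ be the class of $v$ in $\R^n/E^\perp\simeq\R^k$. A family $(v_j)$ of $n$ vectors will be called \emph{$h$-free over $E$} if the vectors
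$$
(\bar v_j,\lambda_j\bar v_j,\dots,\lambda_j^{h-1}\bar v_j)\in\R^{kh},\qquad j=1,\dots,n,
$$
are independent. Equivalently, the values $m(\lambda_j)\bar v_j$ can be prescribed at will by a polynomial matrix $m$ of degree less than $h$.

\begin{lemma}\label{Eichler}
Let $(v_j)$ be $h$-free over $E$, and let $v'_j-v_j\in E^\perp$ for all $j$. There is a $J$-unitary polynomial matrix $W$, of degree at most $2h-1$, such that $W(\lambda_j)v_j=v'_j$ for all $j$.
\end{lemma}

\demo Choose a basis whose first $k$ vectors span $E$ and in which the form has the first matrix below. We look for $W$ in the shape of the second:
$$
\begin{pmatrix}0&0&I\\0&J_0&0\\I&0&0\end{pmatrix},\qquad
\begin{pmatrix}I&-a^*J_0&b-\frac12a^*J_0a\\0&I&a\\0&0&I\end{pmatrix},\qquad b^*=-b .
$$
Such a matrix preserves the form and fixes the third component $\bar v$ of a vector. We adjust the second components with a matrix $a$ of degree less than $h$. It remains to find $b=-b^*$, of degree at most $2h-1$, with prescribed values $b(\lambda_j)\bar v_j$.

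The polynomial rows $m$ such that $m(\lambda_j)\bar v_j=0$ for all $j$ form a module. It contains the rows of $s^hI-m_0$ for some $m_0$ of degree less than $h$. By (R3) it is generated by the rows of a $k\times k$ matrix $Q$ of degree at most $h$. It also contains every row divisible by $\prod(s-\lambda_j)$, so each $Q(-\lambda_j)$ is invertible.

Choose $m_1$, of degree less than $h$, with the values prescribed for $b$. Then choose $m_2$, of degree less than $h$, such that
$$
m_1^*(\lambda_j)\bar v_j+Q(-\lambda_j)^\top m_2(\lambda_j)\bar v_j=0,\qquad j=1,\dots,n .
$$
The matrix $b_0=m_1+m_2^*Q$ takes the prescribed values, and $b_0^*(\lambda_j)\bar v_j=0$. We can take $b=b_0-b_0^*$. \fin

\subsection{The decoupling order}

\begin{theorem}\label{Real}
Let $(\Sigma)$ be a Lagrangian system on $\Hn$, $n\geq2$, such that $A$ has real simple eigenvalues, written in normal form. Let $(p,q)$ be the signature of $C$ and $\nu=\min(p,q)$.
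\begin{enumerate}
\item[(i)] If $\nu=0$ and $D$ is invertible, then $r(\Sigma)=0$ when $C$ is diagonal, and $r(\Sigma)=\infty$ otherwise.
\item[(ii)] If $\nu\geq1$, then $r(\Sigma)\leq2n$.
\item[(iii)] Fix $d$ and $\Lambda$ such that $D$ is invertible, and a signature with $\nu\geq1$. For almost every $C$ with that signature,
$$
\frac{n-1}{4\nu}\ \leq\ r(\Sigma)\ \leq\ 4\Big\lceil\frac n\nu\Big\rceil-2 .
$$
\end{enumerate}
\end{theorem}

\demo By Proposition \ref{Order} it is enough to estimate $N(P)$.

(i) By Lemma \ref{Interp}, $N(P)=0$ if and only if the $v_j$'s are orthogonal, that is, if and only if $C$ is diagonal. The claim follows from Corollary \ref{Definite}.

(ii) Suppose that some isotropic line $E$ is orthogonal to none of the $v_j$'s and none of the $e_j$'s. By Vandermonde's determinant, $(v_j)$ is $n$-free over $E$. Lemma \ref{Eichler}, applied with suitable multiples of the $e_j$'s as targets, gives $N(P)\leq2n-1$.

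For $n\geq3$ such a line exists, because the isotropic cone is not contained in finitely many hyperplanes. For $n=2$ it exists unless $v_1$ and $v_2$ are both isotropic. In that case we first apply the $J$-unitary matrix $I+s\,v_2v_2^\top J$. It replaces $(v_1,v_2)$ by $(v_1+\lambda_1C_{12}v_2,\,v_2)$, and $E=\R v_1$ is then suitable. The total degree is at most $4=2n$.

(iii) \emph{Upper bound.} Let $h=\lceil n/\nu\rceil$. Split the $e_j$'s into $\nu$ groups of at most $h$ vectors, each containing both signs. In the span of each group pick an isotropic vector with no zero coordinate in that group.

These vectors span a totally isotropic space $E'$. The space $E=JE'$ is also totally isotropic, and $E\cap E'=0$. The family $(e_j)$ is $h$-free over both spaces, by Vandermonde's determinant in each group.

It follows that $(v_j)$ is $h$-free over $E$ for all $\Gamma$ outside a proper algebraic subset. The map $\Gamma\mapsto\Gamma^\top J\Gamma$ is a submersion on the invertible matrices, so almost every $C$ comes from such a $\Gamma$.

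Since $E^\perp+E'^\perp=\R^n$, there are vectors $v'_j$ with $v'_j-v_j\in E^\perp$ and $v'_j-e_j\in E'^\perp$. Lemma \ref{Eichler} takes us from $(v_j)$ to $(v'_j)$ over $E$, and then from $(v'_j)$ to $(e_j)$ over $E'$. Hence $N(P)\leq4h-2$.

\emph{Lower bound.} Suppose that $N(P)\leq N$. Invert the matrix given by Lemma \ref{Interp}, which preserves its degree, and multiply it on both sides by constant isometries. We find that $C$ is the Gram matrix of vectors
$$
t_j\,W(\lambda_j)\,e_{\pi(j)},\qquad j=1,\dots,n .
$$
Here $t_j\in\R$, $\pi$ is a permutation, and $W$ is a $J$-unitary polynomial matrix of degree at most $N$ with $W(0)=I$.

By Lemma \ref{Minors} and (R2), these matrices $C$ lie in the images of finitely many polynomial maps of at most $2n\nu N+n$ variables. They form a null set unless $2n\nu N+n\geq n(n+1)/2$, that is, unless $N\geq(n-1)/(4\nu)$. \fin

\begin{corollary}
In the setting of Theorem \ref{Real}, assume that $D$ is invertible and that $C$ is not diagonal. Then $(\Sigma)$ can be decoupled if and only if it is controllable.
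\end{corollary}

\demo Let $C$ be definite, say positive. Translate the origin so that $f=0$. By (\ref{parts}), $\tilde w=w+\frac12x^\top y$ satisfies $(\partial-d)\tilde w=\frac12x^\top Cx\geq0$. The set $\{\tilde w\geq0\}$ is invariant and the system is not controllable.

If $C$ is indefinite, there are combinations $B$ of the $B_j$'s with $[B,DB]=Z$, and others with $[B,DB]=-Z$. The argument of \cite{DJ15}, Section 5.1, puts $\pm Z$ in the Lie saturate and yields controllability. It remains to apply (i) and (ii). \fin

\section{Adding an oscillating cell}\label{OscSec}

We now assume that $C$ is positive definite and $D$ is invertible. Thus $\lambda_j>0$, and $C$ is the Euclidean Gram matrix of $v_1,\dots,v_n$.

Suppose that $C$ is not diagonal, and add a decoupled cell, with its own input, to get a system on $\Hh^{n+1}$. If the cell is positive, the new system cannot be decoupled. Indeed, by Corollary \ref{Definite} the congruence would be constant, whereas the term $s(\Lambda C^{-1}-C^{-1}\Lambda)$ of $P$ is not zero. If the cell is negative and the eigenvalues remain real and simple, $2n+2$ derivatives suffice by Theorem \ref{Real}.

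We study the system $(\Sigma_\Omega)$ obtained by adding a negative cell with eigenvalues $\frac d2\pm i\Omega$. Its derivation is invertible. After rescaling the new input, its matrix is
$$
P_\Omega=P\oplus\Big(1+\frac{s^2}{\Omega^2}\Big).
$$

\subsection{A time-optimal problem}\label{Time}

In this section $\R^{n+1}$ is Euclidean, $v_j\in\R^n\subset\R^{n+1}$ and $e=e_{n+1}$. For orthonormal vectors $a,b$ let $\sigma(a,b)=ab^\top+ba^\top$, and let $\Sg$ be the set of these matrices. They are the symmetric matrices with eigenvalues $1,-1,0,\dots,0$. The convex hull $\U$ of $\Sg$ consists of the traceless symmetric matrices whose eigenvalues have absolute values of sum at most $2$.

\begin{definition}
We denote by $\tau$ the least time in which the system
\begin{equation}\label{ensemble}
\dot\xi_j=\lambda_j\,\sigma(t)\,\xi_j,\qquad \xi_j(0)=v_j,\qquad j=1,\dots,n,\qquad\sigma(t)\in\U,
\end{equation}
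makes the vectors $\xi_1,\dots,\xi_n\in\R^{n+1}$ pairwise orthogonal.
\end{definition}

This number depends only on $\Lambda$ and $C$. Let $\mathcal P=(\R\mathbb P^n)^n$ be the manifold of $n$-tuples of lines. The controls $\sigma\in\Sg$ induce on $\mathcal P$ a symmetric family of analytic vector fields.

This family is bracket generating. Indeed $\Sg$ spans the space $\mathfrak p$ of traceless symmetric matrices, and $[\mathfrak p,[\mathfrak p,\mathfrak p]]=\mathfrak p$. The Lie algebra therefore contains $(\lambda_1^{2k+1}\sigma,\dots,\lambda_n^{2k+1}\sigma)$ for all $k\geq0$ and $\sigma\in\mathfrak p$. By Vandermonde's determinant it contains $\mathfrak p^n$, and $\mathfrak p$ spans every tangent space of $\R\mathbb P^n$.

We can thus use the following classical facts (see \cite{AS,Jurdjevic97}).
\begin{enumerate}
\item[(C1)] The system on $\mathcal P$ is controllable (Chow), and the set reachable by (\ref{ensemble}) at a given time is compact (Filippov). Hence $\tau$ is finite and attained. It vanishes only if $C$ is diagonal.
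\item[(C2)] Every point reachable at time $t$ is a limit of points reached at time $t$ by piecewise constant controls with values in $\Sg$ (relaxation).
\item[(C3)] Every point of $\mathcal P$ is joined to itself by a concatenation of flows, of arbitrarily small total duration, whose endpoint is a submersive function of the durations. It is obtained by following Krener's construction and then retracing it.
\end{enumerate}

\subsection{Unitary Laurent polynomials}

We extract the square root of the last entry of $P_\Omega$ by setting
$$
s=\frac\Omega2\,(\zeta-\zeta^{-1}),\qquad \delta=\frac12(\zeta+\zeta^{-1}),\qquad\mbox{so that}\quad\delta^2=1+\frac{s^2}{\Omega^2}.
$$
The involution $*$ extends by $M^*(\zeta)=M(1/\zeta)^\top$. The rational functions of $s$ are those invariant under $\zeta\mapsto-1/\zeta$, a map that changes $\delta$ into $-\delta$. The value $s=\lambda_j$ is taken at $\zeta_j=\exp t_j$, where
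\begin{equation}\label{tj}
t_j=\operatorname{arsinh}(\lambda_j/\Omega)=\lambda_j/\Omega+O(\Omega^{-3}).
\end{equation}

For a unit vector $a$, let $R_a=I-2aa^\top$. For unit vectors $a,b$, let $\W(a,b)$ be the set of real Laurent polynomial matrices $M$ of size $n+1$ such that
$$
M^*M=I,\qquad M(-1/\zeta)=R_b\,M(\zeta)\,R_a .
$$
The degree of $M$ is the largest exponent of $\zeta$ that occurs in it. It is subadditive under products and preserved by inversion. We have
$$
\W(b,c)\,\W(a,b)\subset\W(a,c),\qquad \W(a,b)^{-1}=\W(b,a).
$$

A constant orthogonal matrix $O$ belongs to $\W(a,Oa)$. For orthonormal $a,b$, the matrix $\zeta^{\sigma(a,b)}$ is the identity on the orthogonal complement of their plane, and in the basis $(a,b)$ of the plane it is
$$
\begin{pmatrix}\delta&s/\Omega\\ s/\Omega&\delta\end{pmatrix}.
$$
It has degree one and belongs to both $\W(a,b)$ and $\W(b,a)$.

\begin{lemma}\label{Laurent}
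$r(\Sigma_\Omega)$ is the least degree of a matrix $M\in\W(e,e)$ such that $M(\zeta_j)v_j\in\R e_j$ for $j=1,\dots,n$.
\end{lemma}

\demo By Proposition \ref{Order}, $r(\Sigma_\Omega)=N(P_\Omega)$. Let $T$ be unimodular, with $P'=TP_\Omega T^*$ of the form (\ref{cells}). The determinant fixes the $\mu_j$'s, and $P'(0)>0$ fixes the signs. After permuting and rescaling the rows of $T$, we have $P'=(\Lambda^2-s^2)\oplus\delta^2$.

Thus $P_\Omega^{-1}=\Theta^*\Theta$ and $P'^{-1}=\Theta'^*\Theta'$, where
$$
\Theta=\Gamma(\Lambda-s)^{-1}\oplus\delta^{-1},\qquad \Theta'=(\Lambda-s)^{-1}\oplus\delta^{-1}.
$$
The matrix $M=\Theta'T\Theta^{-1}$ satisfies the two identities that define $\W(e,e)$.

In $\mathbb C\setminus\{0\}$, the poles of $M$ and $M^{-1}$ can only lie where $s=\lambda_j$ or $\zeta=\pm i$. For $M$ the former are excluded because $M=(M^{-1})^*$, and the latter because $M$ is unitary on the unit circle. Hence $M\in\W(e,e)$. Since $\zeta\Theta$ and $\zeta\Theta'$ have invertible limits at infinity, $\deg M=\deg T$.

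Now let $M\in\W(e,e)$ be arbitrary. The matrix $T=\Theta'^{-1}M\Theta$ is invariant under $\zeta\mapsto-1/\zeta$, so it is rational in $s$, and $TP_\Omega T^*=P'$. The determinant of $M$ is an invariant monomial, hence a constant, and so is $\det T$.

For $i\leq n$ the entry $M_{i,n+1}$ is anti-invariant, so it vanishes at the two zeros of $\delta$. The last column of $T$ is therefore polynomial. For $j\leq n$, the $j^{th}$ column of $T$ is $\Theta'^{-1}Mv_j/(\lambda_j-s)$. It is polynomial if and only if $M(\zeta_j)v_j$ lies in the kernel of $\Theta'^{-1}(\zeta_j)$, which is $\R e_j$. \fin

The next lemma is a Blaschke--Potapov factorization, as in \cite{Vaid,Haah}. The symmetry with respect to $R_e$ is what limits the number of factors.

\begin{lemma}\label{Factor}
Every $M\in\W(e,e)$ of degree $N$ can be written
$$
M=O\,\zeta^{\Pi_k}\zeta^{-\Pi'_k}\cdots\zeta^{\Pi_1}\zeta^{-\Pi'_1},\qquad k\leq N,
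$$
where $O$ is a constant orthogonal matrix and the $\Pi_i,\Pi'_i$ are orthogonal projections of rank one.
\end{lemma}

\demo The two identities give $M(-\zeta)^\top R_eM(\zeta)=R_e$, and $R_e$ has signature $(n,1)$. Lemma \ref{Minors}, in the variable $\zeta$, yields $\mu(M)\leq N$. Write $M=L_1\diag(\zeta^{k_i})L_2$ as in (R1). Since $\det M$ is constant, $\sum k_i=0$.

Fix $i$, and let $\Pi$ be the orthogonal projection onto $\R L_1(\infty)e_i$. Multiply the $i^{th}$ column of $\zeta^{-\Pi}L_1$ by $\zeta$. The result is regular at infinity and has the same determinant as $L_1$, so it is invertible at infinity. Thus left multiplication by $\zeta^{-\Pi}$ lowers $k_i$ by one and leaves the other exponents unchanged. The same argument for the inverse transpose shows that any exponent can be raised by one with a left factor $\zeta^{\Pi'}$.

We alternately lower a positive exponent and raise a negative one. After $k=\mu(M)$ pairs of steps we obtain a Laurent polynomial $O$ with $O^*O=I$, which is regular and invertible at infinity. Since $O(1/\zeta)^\top=O(\zeta)^{-1}$, it is also regular at $0$, hence constant. Conjugating the projections moves $O$ to the left of the product. \fin

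\subsection{The asymptotic law}

\begin{theorem}\label{Main}
Let $(\Sigma)$ be a Lagrangian system on $\Hn$, $n\geq2$, such that $D$ is invertible, $A$ has real simple eigenvalues and $C$ is positive definite. Then $(\Sigma_\Omega)$ can be decoupled for all large $\Omega$, and
$$
\lim_{\Omega\to\infty}\frac{r(\Sigma_\Omega)}{\Omega}=\tau .
$$
The limit is positive unless the matrix $C$ of the normal form is diagonal.
\end{theorem}

\demo \emph{Lower bound.} Suppose that $r(\Sigma_\Omega)\leq\tau'\Omega$ along a sequence $\Omega\to\infty$. By Lemmas \ref{Laurent} and \ref{Factor}, there are $k\leq\tau'\Omega$ pairs of projections such that the vectors
$$
\zeta_j^{\Pi_k}\zeta_j^{-\Pi'_k}\cdots\zeta_j^{\Pi_1}\zeta_j^{-\Pi'_1}v_j,\qquad j=1,\dots,n,
$$
are pairwise orthogonal. Each difference $\Pi_i-\Pi'_i$ lies in $\U$. By (\ref{tj}), uniformly in the projections,
$$
\zeta_j^{\Pi_i}\zeta_j^{-\Pi'_i}=\exp\big(\lambda_j(\Pi_i-\Pi'_i)/\Omega\big)+O(\Omega^{-2}).
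$$

Apply to (\ref{ensemble}) the controls $\Pi_i-\Pi'_i$, each for a time $1/\Omega$, and then the control $0$ up to time $\tau'$. There are $O(\Omega)$ factors, each of norm $1+O(1/\Omega)$, so the endpoint is within $O(1/\Omega)$ of an orthogonal family. By compactness, the set reachable at time $\tau'$ contains an orthogonal family. Hence $\tau\leq\tau'$.

\vskip 0.1cm
\emph{Upper bound, first step: imitating a constant control.} For each unit vector $a$, choose a unit vector $c$ orthogonal to $a$ and $e$, which is possible since $n+1\geq3$. Put
$$
Q_a=\zeta^{\sigma(c,a)}\zeta^{\sigma(e,c)}\in\W(e,a).
$$
Its degree is at most $2$, and $Q_a(\zeta_j)\to I$ as $\Omega\to\infty$.

Let $\sigma=\sigma(a,b)\in\Sg$. Choose a continuous path $(b_\kappa)_{0\leq\kappa\leq1}$ from $-b$ to $b$ in the unit sphere of $a^\perp$. Given $\theta\in\R$, write $\Omega\theta/4=k+\kappa$, with $k\in\mathbb Z$ and $0\leq\kappa\leq1$, and set
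$$
M^\sigma_\theta=Q_a^{-1}\,\zeta^{2\sigma(a,b_\kappa)}\,\zeta^{(4k+2)\sigma}\,Q_a .
$$
The two middle factors belong to $\W(a,a)$, so $M^\sigma_\theta\in\W(e,e)$. Their product is $\zeta^{4k\sigma}$ for $\kappa=0$ and $\zeta^{4(k+1)\sigma}$ for $\kappa=1$. Hence $M^\sigma_\theta$ is well defined and continuous in $\theta$. Moreover
\begin{equation}\label{imitate}
\deg M^\sigma_\theta\leq\Omega|\theta|+8,\qquad \lim_{\Omega\to\infty}M^\sigma_\theta(\zeta_j)=\exp(\lambda_j\theta\sigma),
\end{equation}
the limit being uniform for bounded $\theta$.

\vskip 0.1cm
\emph{Second step: a regular, almost optimal control.} Let $\varepsilon>0$. An optimal trajectory ends at a point $\ell=(\R v'_1,\dots,\R v'_n)$ of $\mathcal P$, where $(v'_1,\dots,v'_{n+1})$ is an orthonormal basis.

By (C3) and the implicit function theorem, every point close to $\ell$ is steered to $\ell$ by a submersive concatenation of duration less than $\varepsilon$. Combining this with (C2), we obtain $\sigma_1,\dots,\sigma_m\in\Sg$ and $\theta^0\in\R^m$, with $\sum|\theta^0_i|<\tau+\varepsilon$, such that
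$$
\mathcal E(\theta)=\big(\exp(\lambda_j\theta_m\sigma_m)\cdots\exp(\lambda_j\theta_1\sigma_1)\,\R v_j\big)_{1\leq j\leq n}
$$
is a submersion at $\theta^0$ and $\mathcal E(\theta^0)=\ell$.

\vskip 0.1cm
\emph{Third step: reaching the target exactly.} Let
$$
M_\theta=Q_{v'_{n+1}}M^{\sigma_m}_{\theta_m}\cdots M^{\sigma_1}_{\theta_1}\in\W(e,v'_{n+1}),\qquad
\mathcal E_\Omega(\theta)=\big(M_\theta(\zeta_j)\,\R v_j\big)_{1\leq j\leq n}.
$$
The maps $\mathcal E_\Omega$ are continuous, and by (\ref{imitate}) they converge to $\mathcal E$ locally uniformly.

Take a small closed ball centered at $\theta^0$ in an affine subspace of dimension $\dim\mathcal P$, on which $\mathcal E$ is a diffeomorphism onto its image and $\sum|\theta_i|<\tau+\varepsilon$. By Brouwer's theorem, for all large $\Omega$ this ball contains a point $\theta$ with $\mathcal E_\Omega(\theta)=\ell$.

Let $O$ be the orthogonal matrix with $Ov'_j=e_j$ for $j\leq n+1$. Then $OM_\theta\in\W(e,e)$ satisfies the conditions of Lemma \ref{Laurent}, and
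$$
r(\Sigma_\Omega)\leq(\tau+\varepsilon)\,\Omega+8m+2 .
$$
Since $m$ does not depend on $\Omega$, this proves the limit. The last assertion is part of (C1). \fin

\begin{corollary}\label{Elliptic}
Under the assumptions of Theorem \ref{Main}, let $n=2$, so that $(\Sigma_\Omega)$ is a system on $\Hh^3$. In the normal form, with $\lambda_1,\lambda_2>0$, put
$$
\psi_0=\arcsin\frac{|C_{12}|}{\sqrt{C_{11}C_{22}}}.
$$
Then
$$
\lim_{\Omega\to\infty}\frac{r(\Sigma_\Omega)}{\Omega}
=\int_0^{\psi_0}\frac{d\psi}{\sqrt{(\lambda_1+\lambda_2)^2-4\lambda_1\lambda_2\sin^2\psi}} .
$$
\end{corollary}

\demo Let $\frac\pi2-\psi$ be the angle between $\xi_1$ and $\xi_2$. Replacing $v_1$ by $-v_1$ if necessary, we have to bring $\psi$ from $\psi_0$ to $0$.

While $|\psi|<\frac\pi2$, the derivative $\dot\psi$ depends only on the traceless part of the compression of $\sigma$ to the plane of $\xi_1$ and $\xi_2$. The eigenvalues of $\sigma\in\U$ lie in $[-1,1]$. So this part is $\kappa$ times a reflection, with $0\leq\kappa\leq1$.

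Let $\phi,\phi_1,\phi_2$ be the polar angles of the axis of the reflection and of $\xi_1,\xi_2$, with $\phi_2-\phi_1=\frac\pi2-\psi$. Then
$$
\dot\psi=\kappa\big(\lambda_1\sin2(\phi-\phi_1)-\lambda_2\sin2(\phi-\phi_2)\big),
$$
and therefore
$$
|\dot\psi|\leq|\lambda_1+\lambda_2\exp(2i\psi)|=\sqrt{(\lambda_1+\lambda_2)^2-4\lambda_1\lambda_2\sin^2\psi}.
$$
Equality, with $\dot\psi<0$, is achieved by a smooth feedback $\sigma\in\Sg$ supported in the plane of $v_1$ and $v_2$. Integration gives the value of $\tau$. \fin

\section{Conclusion}

In \cite{DJ15}, two cells of opposite signs make a system controllable. Under the assumptions of Theorem \ref{Real}, opposite signs in the bracket matrix also allow the coupling between the cells to be removed. Completely decoupled systems thus represent, up to dynamic equivalence, a whole open set of systems with $n$ commuting inputs.

The cost depends on the spectrum. With real simple eigenvalues it is bounded by the dimension. With one oscillating cell it can be arbitrarily large, already for seven states and three inputs, and Theorem \ref{Main} gives its exact rate of growth.

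We have not treated several oscillating cells, nor systems with fewer than $n$ inputs. Our lower bounds concern equivalences whose domain contains the equilibrium used in Proposition \ref{Order}, and say nothing about those defined only away from it.

\end{document}
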